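# THE COST OF ROBUST M-ESTIMATION OF A DISPERSION MATRIX WITH A STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhandary (1991) proposed an iteration for the M-estimate of a dispersion matrix $\Gamma+\sigma^2I_p$ with $\operatorname{rank}\Gamma\le q$. Worst-case limits are obtained for this and every other algorithm. For a class of weights containing the usual Student and Huber weights, large $p$ and each $1\le q\le p-2$, samples of polynomial size are constructed whose likelihood has $2^{\Omega(q(p-q))}$ separated local maxima. Under the randomized exponential time hypothesis, with $q$ and $p-q$ non-decreasing in $p$, approximating the maximizer within a factor $1.2$ takes time $2^{\Omega(q(p-q))}$. For Student weights and $q\le p/2$, an algorithm attains this order of exponent when the sample size, eigenvalue range and inverse accuracy are polynomially bounded. For Student weights and $q=1$, even locating a local maximum is NP-hard.

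*Key words and phrases:* M-estimation, structured dispersion matrix, robust principal components, local maxima, computational lower bound.

## 1. Introduction

A dispersion matrix $\Gamma+\sigma^2I_p$, with $\Gamma$ non-negative definite (n.n.d.) of rank $q$, describes $q$ signals in white noise. Its normal-theory estimate requires one eigendecomposition. A robust M-estimate without the structure is also easy to compute, because its likelihood is geodesically concave. Bhandary (1991) combined the two procedures in one iteration, and reported convergence within 23 steps in simulations with $p\le4$. One may hope that this iteration, or an improvement of it, always finds the structured M-estimate quickly.

In this paper we show that the combination is exponentially hard, and we find the exponent. Under the assumptions on the weight in Section 2, the results for large $p$ are as follows.

(i) For every $1\le q\le p-2$, a satisfiability problem with $q(p-q)/1200$ clauses can be hidden in a contaminated normal sample of polynomial size. The sample is in general position, the contamination rate is below $p^{-10}$, and the estimate has its eigenvalues in $[1/3,3]$. Any approximation of the estimate within a factor $1.2$ reveals the answer. This gives the conditional lower bound $2^{\Omega(q(p-q))}$ on the running time. It also gives, with no complexity hypothesis, a sample with $2^{q(p-q)/27}$ separated local maxima.

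(ii) When the sample size, eigenvalue range and inverse accuracy are polynomially bounded, time $p^{O(q(p-q))}$ suffices. For Student weights time $2^{O(pq)}$ suffices, so the exponent has the right order for $q\le p/2$. For $q=p-1$ polynomial time suffices. Thus the problem becomes hard as soon as the two smallest eigenvalues are required to coincide.

(iii) For Student weights with fixed degrees of freedom and one signal, it is NP-hard to find a direction at an angle below $45^\circ$ from the signal axis of *any* local maximum.

These are worst-case statements about maximizers. They do not conflict with consistency, or with fast convergence, at a correctly specified model.

## 2. Model and assumptions

*Model.* The observations $x_1,\dots,x_n\in R^p$ have known location zero. The parameter set is
$$\mathcal M_q=\{\Gamma+\sigma^2I_p:\ \Gamma\text{ n.n.d.},\ \operatorname{rank}\Gamma\le q,\ \sigma^2>0\}.$$
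For a weight $w$ put $\rho(s)=\int_p^sw$, $\phi(s)=sw(s)$, $K=\sup\phi$ and $m=K-p$. For a distribution $F$ let
$$\ell_F(\Sigma)=-\log|\Sigma|-E_F\{\rho(x'\Sigma^{-1}x)-\rho(x'x)\}.\tag{2.1}$$
We write $\ell_n$ when $F$ is the empirical distribution. Up to a constant, $n\ell_n/2$ is the log-likelihood of the elliptical family with generator $e^{-\rho/2}$. An *$\epsilon$-maximizer* is a $\Sigma\in\mathcal M_q$ with $\ell_n(\Sigma)\ge\sup_{\mathcal M_q}\ell_n-\epsilon$. A step of Bhandary's iteration forms $n^{-1}\sum w(x_i'\Sigma^{-1}x_i)x_ix_i'$ and replaces its $p-q$ smallest eigenvalues by their mean.

ASSUMPTIONS.

(a) $w$ is positive, continuous and non-increasing, and $\phi$ is non-decreasing.

(b) $p+1\le K\le2p$, and the scale is chosen so that $\phi(p)=p$.

(c) $K/w(s)-s$ is non-increasing.

(d) $w$ and $\rho$ can be evaluated in time polynomial in $p$, the length of the argument and the number of digits required.

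Assumption (c) is a quantitative form of the usual requirement that $\phi$ increase strictly below $K$. The assumptions cover the Student weight $(m+p)/(m+s)$ used by Bhandary, for integers $1\le m\le p$. They also cover the Huber weight $\min(1,K/s)$ with $K$ as in (b).

By (a), $\phi$ is locally Lipschitz on $(0,\infty)$. From (a)–(c),
$$(s-p)\Big\{w(s)-\frac K{m+s}\Big\}\ge0,\qquad \frac{\phi(K-\phi)}K\le s\phi'\le\phi\quad\text{a.e.},\tag{2.2}$$
$$|\rho(s)-\rho(\tilde s)|\le K|\log(s/\tilde s)|.\tag{2.3}$$
Since $\rho(e^u)$ is increasing and convex in $u$, $\ell_F$ is concave along each geodesic $\theta\mapsto S^{1/2}(S^{-1/2}\Sigma S^{-1/2})^\theta S^{1/2}$.

Throughout, $p$ is sufficiently large, $c$ and $C$ are positive constants, and $\|\cdot\|$ is the operator norm. Put $\mathcal B(B)=\{\Sigma:B^{-1}I\le\Sigma\le BI\}$. A quantity is *polynomially bounded* if it is at most a fixed power of $p$, and *inverse polynomial* if its reciprocal is polynomially bounded.

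The *randomized exponential time hypothesis* states that, for some $c_0>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{c_0M})$. By Impagliazzo *et al.* (2001), counting variables in place of clauses gives an equivalent hypothesis.

## 3. Literature review

The closest earlier results are the following.

(i) Without a structure, existence and uniqueness were studied by Maronna (1976) and Kent and Tyler (1991). For geodesic convexity see Wiesel (2012). For the normal likelihood on $\mathcal M_q$, every local maximum is global (Tipping and Bishop (1999)).

(ii) Ascent algorithms for robust likelihoods on $\mathcal M_q$ were given by Bhandary (1991), Archambeau *et al.* (2006), Sun *et al.* (2016) and Bouchard *et al.* (2021). Lerman and Zhang (2024) proved that a related iteration recovers a subspace from a sufficiently good start. We know of no earlier lower bound for maximizing (2.1) on $\mathcal M_q$.

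(iii) Hardt and Moitra (2013) proved hardness of finding a subspace that contains many observations. Our samples in Section 4 have no such subspace. Clarkson and Woodruff (2015) proved NP-hardness of minimizing the sum of distances to a subspace. Lai *et al.* (2024) and Tang *et al.* (2026) did so for quadratic optimization on a Grassmannian. The graph reductions in these papers use a coordinate for each vertex, so they cannot yield an exponent of larger order than $p$. Our exponent is the dimension of the Grassmannian, which can be of order $p^2$.

(iv) Ahmadi and Zhang (2022) proved that finding a local minimizer of a quadratic over a polytope is NP-hard. Lemma 6.1 is a quantitative variant of their argument. The new step in Section 6 is to produce the required degeneracy in a Student likelihood while controlling all its other local maxima.

Section 4 derives the lower bound, Section 5 discusses its sharpness, and Section 6 treats local maxima.

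## 4. Derivation of the lower bound

We first encode a formula in a function of a projection matrix. We then find a normal law whose best structured fits form a whole Grassmannian. Finally, a few outliers are used to add the given function to the likelihood.

Let $\mathcal G$ be the set of orthogonal projections of rank $q$ in $R^d$.

LEMMA 4.1. *Let $d$ be large and $1\le q<d$. From a 3-CNF formula with at most $q(d-q)/400$ clauses one can construct, in polynomial time, a function*
$$f(P)=\sum_jf_j(z_j'Pz_j)\le1,\qquad P\in\mathcal G.$$
*Here $0\ne z_j\in\{0,\pm1\}^d$, the $f_j$ are polynomials of degree at most six, and their number and coefficients are bounded by a fixed power of $d$. Moreover:*

(i) *If the formula is satisfiable, then $\max f\ge0.9$, and $f(P)\ge0.4$ implies $P_{11}\ge0.99$, $P_{22}\le0.01$.*

(ii) *Otherwise $\max f\ge0$, and $f(P)\ge-1/2$ implies $P_{11}\le0.01$, $P_{22}\ge0.99$.*

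(iii) *For the empty formula, $\{f\ge0.4\}$ splits into at least $2^{q(d-q)/9}$ parts at mutual distances at least $d^{-12}/2$. Each part contains a point with $f\ge0.9$.*

PROOF. Replacing $P$ by $I-P$ and exchanging the first two coordinates if necessary, suppose $q\le d-q$. Put $r_2=\lfloor(d-q)/2\rfloor$ and $r_1=\min(q,r_2)$. Then $r_1r_2\ge q(d-q)/9$.

We express the formula by conditions on an $r_1\times r_2$ matrix $Y$ with entries in $\{0,1\}$. Distribute its $M$ clauses among the rows, at most $u=\lceil M/r_1\rceil$ to a row. Each clause receives five cells, three for its literals and two for slack, and the equation
$$y_1+y_2+y_3-y_4-y_5=1.$$
Link consecutive occurrences of each variable by $y=\tilde y$ or $y+\tilde y=1$, according to their signs.

Links between different rows are routed as in a switching network (Clos (1953)). A row meets at most $6u$ links. Greedy colouring with $12u$ colours therefore gives different colours to links meeting a common row. Reserve a column for each colour. Replace each such link by three equations: copy $y$ along its row to the reserved column, copy it along that column to the other row, and there impose the link with $\tilde y$. In all, $17u\le r_2$ columns suffice.

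Every equation now lies in one row or one column. Hence all conditions, including $Y_{ij}\in\{0,1\}$, have the form
$$a'Yb\in V,\qquad \emptyset\ne V\subset\{0,1\},\tag{4.1}$$
where $a,b$ have entries $0,\pm1$ and at most five cells are involved. They have a solution exactly when the formula is satisfiable.

Choose disjoint coordinate sets $Z_1\ni1$, $Z_2\ni2$, $Z_3$, $Z_4$ of sizes $r_1,r_1,r_2,q-r_1$. Let $P^+$ and $P^-$ be the coordinate projections on $Z_1\cup Z_4$ and $Z_2\cup Z_4$. Index the rows of $Y$ by $Z_1$ and its columns by $Z_3$, and put $\tau=d^{-12}$.

For $z$ a coordinate vector or the indicator of $Z_1$, introduce the penalty
$$\psi(P)=\tau^{-3/2}\prod_{v\in\{z'P^+z,\ z'P^-z\}}(z'Pz-v),\tag{4.2}$$
where a repeated value is used only once. For each condition (4.1), with $z=a+b$, introduce
$$\psi(P)=(z'Pz)\prod_{v\in V}\Big(\frac{z'Pz-|a|^2}{2\tau}-v\Big).\tag{4.3}$$
Let $f(P)=P_{11}-10^4\sum\psi(P)^2$. All penalties vanish at $P^-$, so $f(P^-)=0$.

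Suppose $Y$ solves (4.1). Let $A$ be the skew matrix whose only non-zero blocks are $A_{Z_3Z_1}=Y'$ and $A_{Z_1Z_3}=-Y$. Up to an error of norm $O(\tau^2d^2)$, the projection $P_Y=e^{\tau A}P^+e^{-\tau A}$ equals $P^+$ plus the off-diagonal blocks $\tau Y$ and $\tau Y'$. The $d+1$ penalties (4.2) are $O(\tau^{1/2}d^4)$, and the $O(d^2)$ penalties (4.3) are $O(\tau d^2)$. Hence $f(P_Y)\ge0.9$.

Conversely let $f(P)\ge-1/2$, so that every $|\psi|\le1/50$. By (4.2), each $P_{jj}$ is within $\tau^{3/2}$ of $P^+_{jj}$ or $P^-_{jj}$. Rounding the diagonal gives a coordinate projection $P^\circ$ of rank $q$ with
$$\|P-P^\circ\|_F^2=2(q-\operatorname{tr}PP^\circ)\le2d\tau^{3/2}.$$
The penalty for the indicator of $Z_1$ forces $P^\circ$ to contain all or none of $Z_1$. Its rank then forces $P^\circ=P^+$ or $P^\circ=P^-$.

Suppose $P^\circ=P^+$, and put $Y=P_{Z_1Z_3}/\tau$. Since $P$ and $I-P$ are n.n.d., the bounds on the diagonal give $b'Pb=O(\tau^{3/2})$ and $a'Pa=|a|^2+O(\tau^{3/2})$. Also $z'Pz\ge1/2$ in (4.3). Hence each $a'Yb$ is within $0.08+O(\tau^{1/2})<0.09$ of $V$. As $6(0.09)<1$, rounding $Y$ gives an exact solution of (4.1).

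This proves (ii). It also proves (i), because $f(P)\ge0.4$ implies $P_{11}\ge0.4$. For (iii), classify $P$ by the rounded matrix $Y$. All $2^{r_1r_2}$ matrices occur. ∎

From now on let $k=p-q\ge2$, $d=q+\lfloor k/2\rfloor$ and
$$\Sigma_0=\operatorname{Diag}(I_d,\tfrac14I_{p-d}),\qquad F_0=N(0,\Sigma_0),\qquad\ell_0=\ell_{F_0}.$$
Members of $\mathcal G$ are extended by zeros to $p\times p$ matrices, and $g\sim N(0,I_p)$.

LEMMA 4.2. *There are $\alpha\in[0.8,1.2]$ and $\beta\in[1.55\alpha,2.05\alpha]$ such that $\ell_0$ is maximized on $\mathcal M_q$ by all the matrices*
$$\Sigma_P=\alpha^{-1}P+\beta^{-1}(I-P),\qquad P\in\mathcal G.$$
*If $\Sigma\in\mathcal M_q$ is within $\eta\le p^{-7}$ of the maximum value, then $\|\Sigma-\Sigma_P\|\le Cp^2\sqrt\eta$ for some $P\in\mathcal G$. The numbers $\alpha,\beta$ can be found to any inverse polynomial accuracy in randomized polynomial time.*

PROOF. For $t\in R^p$ put
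$$D=\sum e^{t_j}g_j^2,\qquad\pi_j=e^{t_j}g_j^2/D,\qquad\Psi(t)=\sum t_j-E\rho(D).$$
If $t^\Sigma$ lists the logarithms of the eigenvalues of $\Sigma^{-1}\Sigma_0$, then $\ell_0(\Sigma)=\Psi(t^\Sigma)-\Psi(t^I)$.

By (2.2), $\rho(s)\ge K\log\{(m+s)/K\}$. Also $E\log(m+D)\ge\max(0,t_1,\dots,t_p)-2$. Since $K\ge p+1$, it follows that
$$\Psi(t)\le K(2+\log K)-\max_j|t_j|.\tag{4.4}$$
With $\bar\zeta=\sum\pi_j\zeta_j$, the second derivative in a direction $\zeta$ is given by
$$-\partial_\zeta^2\Psi=E\Big[\tfrac12\phi(D)\sum_{i,j}\pi_i\pi_j(\zeta_i-\zeta_j)^2+D\phi'(D)\bar\zeta^2\Big].\tag{4.5}$$
Thus $\Psi$ is symmetric and concave, strictly so in directions with $\sum\zeta_j=0$. On a fixed cube, $\phi(D)\ge\min(D,p)$ gives $E\phi(D)\pi_i\pi_j\ge c/p$. Therefore
$$-\partial_\zeta^2\Psi\ge c|\zeta|^2\quad\text{if }\sum\zeta_j=0,\ \max|t_j|\le C.\tag{4.6}$$

Let $\lambda(\cdot)$ list eigenvalues in decreasing order. Let $\mathcal A$ be the affine space of vectors $\lambda(\log\Sigma_0)-l$, where the last $k$ coordinates of $l$ are equal. By (4.4) and symmetrization, $\Psi$ has a maximizer $t^*$ on $\mathcal A$ for which $e^{t_j^*}$ takes values $\alpha,\beta,\beta/4$ with multiplicities $q,d-q,p-d$.

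At $t^*$ put $\gamma_j=E[w(D)e^{t_j^*}g_j^2]$. Stationarity says that the first $q$ of these numbers equal one and the others have mean one. In particular $E\phi(D)=p$. Symmetry and strict concavity show that $\gamma_i-\gamma_j$ has the sign of $t_i^*-t_j^*$. Hence $\beta/4<\alpha<\beta$.

The coefficients of $D$ thus differ by a factor of at most four. So $D/ED\to1$, with exponentially small probabilities for fixed deviations, and $ED/D$ has a bounded fourth moment. By (a), $w(D)/w(ED)$ lies between $1$ and $ED/D$. Consequently $\gamma_j=(1+o(1))w(ED)e^{t_j^*}$, uniformly in $j,q,w$. This gives
$$\frac\alpha\beta=\frac14+\frac{3\lfloor k/2\rfloor}{4k}+o(1),\qquad ED=(1+o(1))\alpha p.$$
The main term of $\alpha/\beta$ lies in $[1/2,5/8]$. By (2.2), $\phi(1.05p)\ge p+0.02$ and $\phi(0.95p)\le p-0.02$. Hence $E\phi(D)=p$ and concentration force $0.9p\le ED\le1.1p$. The stated ranges follow.

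If $|t-t^*|\le1/(4K)$, then $s\phi'\le K$ gives $E\{K-\phi(D)\}\ge3/4$. For each $j$, we have $\phi(D)\pi_j\ge cp^{-3}$ outside an event of probability at most $1/(4K)$. By (2.2) and (4.5), in this neighbourhood and in every direction,
$$-\partial_\zeta^2\Psi\ge K^{-1}\sum_j\zeta_j^2E[\{K-\phi(D)\}\phi(D)\pi_j]\ge cp^{-4}|\zeta|^2.\tag{4.7}$$

Now let $\Sigma\in\mathcal M_q$ and $t=\lambda(\log\Sigma_0)-\lambda(\log\Sigma)\in\mathcal A$. We use two standard matrix inequalities. The vector $t$ is majorized by $t^\Sigma$ (Bhatia (1997), Section III.4), and $\|\log\Sigma_0-\log\Sigma\|_F\le|t^\Sigma|$ (Bhatia (2007), Section 6.1). The first gives
$$\Psi(t^\Sigma)\le\Psi(t)\le\Psi(t^*),$$
with equality for $\Sigma=\Sigma_P$.

Suppose the total deficit is at most $\eta\le p^{-7}$. Concavity and (4.7) give $|t-t^*|\le Cp^2\sqrt\eta$. In particular $t$ and $t^\Sigma$ lie in a fixed cube. By (4.6), $\Psi+c|\cdot|^2$ is symmetric and concave on the slices of that cube with constant sum. Majorization therefore gives $|t^\Sigma|^2-|t|^2\le C\eta$.

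Write $\log\Sigma=(\log\sigma^2)I+\sum_{j\le q}\theta_ju_ju_j'$ with orthonormal $u_j$. The bound on $t-t^*$ gives $\theta_j\ge\log1.5$. If $\Pi$ projects on the first $d$ coordinates, then
$$2\log4\sum_j\theta_j(1-u_j'\Pi u_j)=\|\log\Sigma_0-\log\Sigma\|_F^2-|t|^2\le C\eta.$$
The projection $P$ on the span of the $\Pi u_j$ thus belongs to $\mathcal G$ and is within $C\sqrt\eta$ of $\sum u_ju_j'$. This proves the distance bound.

Finally, estimate $\Psi+E\rho(g'g)$ by simulation on a fine grid of pairs $(\alpha,\beta)\in[1/2,3]^2$, and take the best pair. The integrand is $O(p)$ by (2.3). By (4.7), polynomially many grid points and draws suffice. ∎

LEMMA 4.3. *For $f$ as in Lemma 4.1, one can construct in randomized polynomial time a polynomial $H$ of degree at most twelve, with $EH(g)^2$ polynomially bounded, such that*
$$\Lambda(\Sigma)=-E\Big[H(g)\log\frac{g'\Sigma^{-1}g}{g'g}\Big]$$
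*satisfies $|\Lambda(\Sigma_P)-f(P)-\Lambda_0|\le0.01$ on $\mathcal G$, for some $\Lambda_0$ not depending on $P$.*

PROOF. The monic Hermite polynomials satisfy $E\,He_{2l}(X)=(2l-1)!!\,(v-1)^l$ for $X\sim N(0,v)$. Also $-\log D=\int_0^\infty(e^{-uD}-e^{-u})\,du/u$. For a unit vector $z$, $y=z'Pz$ and $1\le l\le6$, Fubini's theorem gives
$$-E[He_{2l}(z'g)\log g'\Sigma_P^{-1}g]=(2l-1)!!\int_0^\infty\frac{\big(\frac y{1+2u\alpha}+\frac{1-y}{1+2u\beta}-1\big)^l}{(1+2u\alpha)^{q/2}(1+2u\beta)^{k/2}}\,\frac{du}u.$$
The right side is a polynomial of degree $l$ in $y$ with bounded coefficients. Its leading coefficient is the integral of a positive function. The range $1/p\le u\le2/p$ shows that this coefficient is at least $cp^{-l}$.

By solving a triangular system of order six, we can write each $f_j(|z_j|^2y)$ as a constant plus a combination of these polynomials, with polynomially bounded coefficients $c_{jl}$. Take
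$$H(g)=\sum_{j,l}c_{jl}He_{2l}(z_j'g/|z_j|).$$
The integrals have polynomially bounded derivatives in $\alpha,\beta$. Hence inverse polynomial accuracy in $\alpha,\beta$ and in the quadrature keeps the total error below $0.01$. ∎

THEOREM 4.1. *Assume* (a)–(d). *There are an absolute constant $C_0$ and a randomized polynomial-time procedure with the following property. Given a large $p$, a rank $1\le q\le p-2$ and a 3-CNF formula with at most $q(p-q)/1200$ clauses, it returns $n\le p^{C_0}$ rational observations such that, with probability at least $0.9$:*

(i) *No hyperplane contains more than $p$ observations, and $p/n<1-p/K$. Thus the sample satisfies Bhandary's hyperplane assumption* (e).

(ii) *$\ell_n$ attains its maximum on $\mathcal M_q$. Every $p^{-C_0}$-maximizer lies in $\mathcal B(3)$. It satisfies $\Sigma_{11}\ge1.5\,\Sigma_{22}$ if the formula is satisfiable, and $\Sigma_{22}\ge1.5\,\Sigma_{11}$ otherwise.*

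(iii) *For the empty formula, some upper level set of $\ell_n$ in $\mathcal M_q$ splits into at least $2^{q(p-q)/27}$ disjoint compact sets, each containing a local maximum.*

PROOF. Since $d-q\ge k/3$, Lemma 4.1 applies. Construct $f$ and $H$. By Lemma 4.2, we can choose an inverse polynomial $\eta\le p^{-7}$ so that every $\eta$-maximizer of $\ell_0$ is within $\eta_1$ of some $\Sigma_P$. Here $\eta_1\le p^{-13}$ is an inverse polynomial so small that
$$\|\Sigma-\Sigma_P\|\le\eta_1\quad\Longrightarrow\quad\Sigma\in\mathcal B(3),\quad|\Lambda(\Sigma)-\Lambda(\Sigma_P)|\le0.01.\tag{4.8}$$
This is possible because $\Lambda$ has Lipschitz constant $O(E|H|)$ on $\mathcal B(3)$.

Put $\kappa=\eta/(16p^3)$, and let $H_\delta$ be $\delta H$ truncated to $[-1,1]$. Define a law $F$ as follows. Draw $g$. With probability $\kappa\{1+H_\delta(g)\}/2$ return the outlier $Rg$, and otherwise return an independent draw from $F_0$. Then
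$$\ell_F(\Sigma)=\bar\ell(\Sigma)-\frac\kappa2E[H_\delta(g)\{\rho(R^2g'\Sigma^{-1}g)-\rho(R^2g'g)\}],$$
where $\bar\ell$ is invariant under orthogonal transformations of the first $d$ coordinates.

We have $E|H_\delta-\delta H|\le\delta^2EH^2$, and (2.2) gives $K-\phi(s)\le K^2/s$ for all $s>0$. Put $\omega=K\kappa\delta/2$. On $\mathcal B(3)$ it follows that
$$|\ell_F-\bar\ell-\omega\Lambda|\le\omega\log3\,\{\delta EH^2+3KR^{-2}E(|H|/|g|^2)\}\le0.01\omega,\tag{4.9}$$
for a suitable inverse polynomial $\delta\le1$ and a polynomially bounded $R$.

Let $\mathcal D=\mathcal B(e^{p^2})$. On $\mathcal D$ the integrand in (2.1) is bounded by $2p^3$, so $|\ell_F-\ell_0|\le\eta/4$. The integrand is also $Ke^{p^2}$-Lipschitz in $\Sigma^{-1}$. Apply Hoeffding's inequality on a net of $\exp\{O(p^4)\}$ matrices. A sample from $F$ of polynomial size $n\ge4p^2$ then satisfies, with probability tending to one,
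$$\sup_{\mathcal D}|\ell_n-\ell_F|\le0.01\omega.\tag{4.10}$$

Since $w\le K$ and $\phi\le K$, the integrand is $4Ke^{p^2/2}$-Lipschitz in $x$. Polynomially many digits per observation therefore preserve (4.10). We also perturb each coordinate independently and uniformly over $2^{p^2}$ sufficiently close rational values. A given affine determinant of $p+1$ observations then vanishes with probability at most $p2^{-p^2}$. A union bound gives (i).

Jensen's inequality gives $\Psi(t^I)\ge-p\log4$. Thus (4.4) and (4.10) show that $\ell_n\le-1$ on the boundary of $\mathcal D$. Since $\ell_n(I)=0$, concavity of $\theta\mapsto\ell_n(\Sigma^\theta)$ gives the same bound outside $\mathcal D$. So the maximum is attained, and the set $\mathcal N$ of $\omega/4$-maximizers is a compact subset of $\mathcal D$.

Each $\Sigma\in\mathcal N$ is an $\eta$-maximizer of $\ell_0$, and is therefore within $\eta_1$ of some $\Sigma_P$. Let $U$ be any orthogonal transformation of the first $d$ coordinates. Lemma 4.3 and (4.8)–(4.10) give
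$$\big|\ell_n(U\Sigma U')-\ell_n(\Sigma)-\omega\{f(UPU')-f(P)\}\big|\le0.08\omega.\tag{4.11}$$
These transformations act transitively on $\mathcal G$. Hence $f(P)\ge\max f-0.33$. Now (ii) follows from Lemma 4.1 and $\beta/\alpha\ge1.55$, on taking $C_0$ large enough.

For (iii), classify $\Sigma\in\mathcal N$ by the part in Lemma 4.1(iii) that contains $P$. As $\eta_1\le p^{-13}$, the classes are well defined and at positive mutual distances, so they are compact. Apply (4.11) to a global maximizer, with $UPU'$ a point of a given part at which $f\ge0.9$. The loss in $\ell_n$ is at most $0.18\omega$, so every class is non-empty. A maximizer over a class is a local maximum on $\mathcal M_q$. ∎

COROLLARY 4.1. *Assume* (a)–(d), *and let $q=q(p)\in[1,p-2]$ be computable in polynomial time. Consider finding $\tilde\Sigma$ such that $\Sigma/1.2\le\tilde\Sigma\le1.2\,\Sigma$ for some $p^{-C_0}$-maximizer $\Sigma$. This task is NP-hard under randomized reductions. If $q$ and $p-q$ are non-decreasing and the randomized exponential time hypothesis holds, then for some $c>0$ no bounded-error randomized algorithm performs it in time $2^{cq(p-q)}$ times a polynomial in the input length.*

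PROOF. Given $M$ clauses, take the least admissible $p$ with $q(p-q)\ge1200M$. Since $1.2^2<1.5$, the sign of $\tilde\Sigma_{11}-\tilde\Sigma_{22}$ decides satisfiability. Under the monotonicity condition, $q(p-q)$ at most doubles when $p$ increases by one. Hence $q(p-q)=O(M)$. ∎

*Remark.* The contamination rate is at most $\kappa<p^{-10}$. The law $F_0$ has more than $q$ equally strong signals, and the outliers determine which of them are fitted. No claim of hardness is made for samples from a correctly specified model.

## 5. Sharpness of the lower bound

A grid search over subspaces loses a factor $\log p$ in the exponent. For Student weights we remove this factor by dividing the parameter set into relatively few cells, on each of which $\ell_n$ is nearly a polynomial of bounded degree. The next lemma follows the idea of deriving covering numbers from mistake bounds (Zhang (2002)), with rank-one updates for the log-determinant divergence (compare Kulis *et al.* (2009)). Zero observations contribute nothing to the sum in (2.1) and are ignored.

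Fix $0<\delta\le1/2$. A *move* replaces a positive definite $S$ by $S\pm2^jx_ix_i'$, where $j$ is the integer with $\delta/2<2^jx_i'S^{-1}x_i\le\delta$. There are at most $2n$ moves from $S$, and each preserves positive definiteness.

LEMMA 5.1. *Let $\Sigma\in\mathcal M_q\cap\mathcal B(B)$ have smallest eigenvalue $\sigma^2$. Some sequence of at most $4q\delta^{-2}\log B$ moves leads from $\sigma^2I$ to an $S$ for which all the ratios $\varrho_i=x_i'\Sigma^{-1}x_i/x_i'S^{-1}x_i$ satisfy $|\varrho_i-1|\le2\delta$.*

PROOF. The quantity $\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-p$ is non-negative, and is initially at most $2q\log B$. If $|\varrho_i-1|>2\delta$, make the move for which $\theta=\pm2^jx_i'S^{-1}x_i$ has the sign of $1-\varrho_i$. The quantity changes by
$$\theta\varrho_i-\log(1+\theta)\le\theta(\varrho_i-1)+\theta^2\le-\delta^2/2.\qquad∎$$

THEOREM 5.1. *Assume* (a)–(d). *Let the observations be rational, and let $n$, $B\ge2$ and $1/\epsilon\ge1$ be at most $p^C$, with $C$ fixed. Then $\ell_n$ can be maximized on $\mathcal M_q\cap\mathcal B(B)$ within $\epsilon$, deterministically, in time polynomial in the input length multiplied by*

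(i) *$p^{O(q(p-q))}$ in general, and $1$ if $q=p-1$;*

(ii) *$2^{O(pq)}$ for a Student weight.*

PROOF. By (2.3), $\ell_n$ has a polynomially bounded Lipschitz constant on $\mathcal B(B)$.

(i) By choosing a largest minor, every $q$-dimensional subspace can be written as the graph, over a coordinate subspace, of a matrix with entries in $[-1,1]$. A grid of $p^{O(q(p-q))}$ subspaces $V$ therefore loses at most $\epsilon/4$.

For fixed $V$, consider the matrices $A\oplus\sigma^2I\in\mathcal B(B)$ on $V\oplus V^\perp$ with $A\ge\sigma^2I$. This set is convex in $\Sigma^{-1}$. It is also closed under geodesics, by monotonicity of the matrix geometric mean. At a current point $S$, replace $\rho$ in each summand by its tangent at $x_i'S^{-1}x_i$. This gives a minorant of $\ell_n$ that is exact at $S$ and concave in $\Sigma^{-1}$. Its maximization over the set is a polynomial-time convex program.

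Since $\rho(e^u)$ is convex, the minorant falls short of $\ell_n$ by at most $K\max_i(\varrho_i-1-\log\varrho_i)$. Suppose $S$ is more than $\epsilon/2$ below the optimum for $V$. At a small fraction $\theta$ of the geodesic towards that optimum, the minorant exceeds $\ell_n(S)$ by at least
$$\theta\epsilon/2-4K\theta^2\log^2B.$$
Each step thus gains an inverse polynomial amount, and polynomially many steps suffice. If $q=p-1$, apply this argument directly to $\mathcal B(B)$.

(ii) Enumerate the eigenvalues of $\Sigma$ on a grid of $p^{O(q)}$ points, losing at most $\epsilon/4$. For fixed eigenvalues, $|\Sigma|$ is fixed and $\Sigma^{-1}$ is quadratic in the $p\times q$ matrix $U$ of leading eigenvectors. Take a rational $\delta\in[p^{-1/4}/2,p^{-1/4}]$ and enumerate all sequences of moves allowed by Lemma 5.1. Their number is
$$(2n+1)^{O(q\sqrt p\log p)}\le2^{O(pq)}.$$
The resulting matrices $S$ have entries of polynomial length.

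For each $S$, consider the cell
$$U'U=I_q,\qquad\sum_i(\varrho_i-1)^{2a}\le n(2\delta)^{2a},$$
where $a\ge4C$ is a fixed integer. By Lemma 5.1 the cells cover all $U$. On a cell, $|\varrho_i-1|\le2p^{-1/8}$, and
$$\log(m+x_i'\Sigma^{-1}x_i)=\log(m+x_i'S^{-1}x_i)+\log\{1+\theta_i(\varrho_i-1)\},$$
where $\theta_i\in[0,1]$ does not depend on $U$. A Taylor polynomial of bounded degree therefore approximates $\ell_n$ within $\epsilon/8$ on the cell.

By Renegar (1992), the existence of a real zero of a rational polynomial of bounded degree in $N$ variables can be decided in time $2^{O(N)}$ times a polynomial in the length of the coefficients. Slack variables and a sum of squares reduce any $O(pq)$ equations and weak inequalities of bounded degree in $U$ to this case, with $N=O(pq)$. Bisection on the value, and then on the entries of $U$, maximizes the Taylor polynomial to the required accuracy. Take the best cell. ∎

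*Remark.* On the samples of Theorem 4.1, the restriction to $\mathcal B(3)$ loses nothing. Under the hypotheses of Corollary 4.1, for Student weights, $q\le p/2$ and $C\ge C_0$, the problem of Theorem 5.1 therefore has complexity $2^{\Theta(pq)}$. In the other cases the bounds on the exponent differ by a factor of at most $O(\log p)$.

## 6. Local maxima of the likelihood

An ascent algorithm might be asked only for a local maximum. We now show that this is also hard. In this section $q=1$ and $w$ is the Student weight with a fixed integer $m\ge1$. The auxiliary notation is independent of Sections 4 and 5.

It is NP-hard to decide whether a graph on $N$ vertices has an independent set of size greater than $\nu$, where $1\le\nu\le N$. By adding isolated vertices and increasing $\nu$ accordingly, suppose that $p=N+2$ is a large perfect square. Let $A$ be the adjacency matrix and $J$ the matrix of ones, and put
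$$W=(\nu+\tfrac12)^{-1}J-I-2A,\qquad Q(h)=\sum_{i,j=1}^NW_{ij}h_i^2h_j^2.$$

LEMMA 6.1. (i) *The maximum of $Q$ on the unit sphere is at least $1/(2p^2)$ if there is an independent set of size greater than $\nu$. Otherwise it is at most $-1/(2p^2)$.*

(ii) *No unit vector satisfies both $|\nabla Q|\le p^{-20}$ and $\nabla^2Q\le p^{-20}I$.*

PROOF. Put $t_i=h_i^2$. By Motzkin and Straus (1965), the minimum of $t'(I+A)t$ on the simplex is the reciprocal of the independence number. It is attained on an independent set, so the same holds for $I+2A$. This proves (i).

For (ii), suppose both inequalities hold. Put $r=Wt$ and $Z=\{i:t_i\ge p^{-4}\}$. Since $\partial_iQ=4h_ir_i$, we have $|r_i|\le p^{-18}$ on $Z$. If $i,j\in Z$ were adjacent, then $\zeta=h_je_i-h_ie_j$ would satisfy $|\zeta|\le1$ and
$$\zeta'\nabla^2Q\,\zeta=4(r_it_j+r_jt_i)+16t_it_j>p^{-20}.$$
So $Z$ is independent. Summing $r_i=(\nu+\frac12)^{-1}-t_i-2(At)_i$ over $Z$ gives
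$$\big||Z|/(\nu+\tfrac12)-1\big|\le3p^{-2}.$$
The left side is at least $1/(2p)$, a contradiction. ∎

Let $\delta=p^{-C_1}$ and
$$b(\xi)=\frac{p\xi-K}{(K-\xi)(\xi-1)},\quad\xi_0=\frac Kp+p^{-C_2},\quad b_0=b(\xi_0),\quad\mu=\frac{\xi_0}{K(1-b_0)}.\tag{6.1}$$
The integer $C_1$ is chosen large, and then the integer $C_2$ much larger. The symbol $O^*$ hides a power of $p$ that depends on neither. We have $p^{-C_2}\le b_0\le2p^{1-C_2}$ and $(1+b_0)/p\le\mu=1/p+O(b_0)$.

Index the coordinates by $0,1,\dots,N,*$. Extend $W$ symmetrically by setting $W_{0j}=0$ for all $j$, and choosing $W_{i*}$ and $W_{**}$ so that
$$3W_{ii}+\sum_{j\ne i}W_{ij}=0\quad\text{for every }i.\tag{6.2}$$
All entries are $O(p^2)$. Put $\omega=3/\{p(p+2)\}$. Below, $E$ denotes a sample mean.

LEMMA 6.2. *One can construct in polynomial time a sample of rational unit vectors with the following properties.*

(i) *It is invariant under a change of sign of $x_0$ or of $x_*$, and $E(x_ix_j\mid x_0)=0$ for $1\le i<j\le N$.*

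(ii) *$E(v'x)^2=\sum s_iv_i^2$ and $E(v'x)^4=\sum M_{ij}v_i^2v_j^2$, where*
$$s_i=\frac1p+O^*(b_0),\quad s_0\ge\frac1p+\frac{b_0}{2p},\quad s_*\le\frac1p,\quad M_{ij}=\omega+\delta W_{ij}+O^*(b_0).$$

(iii) *For $1\le i\le N$, exactly,*
$$E\frac{x_0^2}{1-b_0x_0^2}=\mu,\qquad E\frac{x_i^2(1+b_0x_0^2)}{(1-b_0x_0^2)^2}=\mu.\tag{6.3}$$

PROOF. Mix three kinds of points.

1. Give weight $a=p(1-p^{-2})/(p+2)$ to sign vectors divided by $\sqrt p$. The signs $1,\dots,N$ are unbiased and four-wise independent, on a sample space of polynomial size (Alon *et al.* (1986)). The signs $0,*$ are unbiased and independent of these and of each other.
2. For each pair $\{i,j\}$, spread weight $a_{ij}=\frac{625}{432}(\omega p^{-2}+\delta W_{ij})$ evenly over $(\pm3e_i\pm4e_j)/5$ and $(\pm4e_i\pm3e_j)/5$.
3. Spread weight $a_i=(1-a)/p-\frac12\sum_{j\ne i}a_{ij}$ evenly over $\pm e_i$.

Here $0<a_{ij}=O(p^{-4})$, $a_i\ge p^{-2}$, and the weights sum to one. Property (i) holds, and the moments have the forms in (ii). We have $s_i=1/p$ and $M_{ij}=3Ex_i^2x_j^2=\omega+\delta W_{ij}$ for $i\ne j$. Since $|x|=1$, (6.2) gives
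$$M_{ii}=s_i-\tfrac13\sum_{j\ne i}M_{ij}=\omega+\delta W_{ii}.$$

The equations (6.3) now hold up to $O(b_0)$. Among the axis weights, the first equation involves only $a_0$ and the equation for $i$ involves only $a_i$, both linearly. Adjust these weights to make the equations exact, and compensate in $a_*$. All changes are $O^*(b_0)$. Expanding (6.3) gives, for $0\le i\le N$,
$$s_i=\mu-b_0\omega+O^*(b_0^2)\ge1/p+b_0/(2p).$$
Since the $s_i$ sum to one, (ii) follows.

Finally, $x_0^2$ takes only five values. Thus all weights have a common denominator bounded by a fixed power of $p$, and they can be realized by repeating observations. ∎

THEOREM 6.1. *For the sample of Lemma 6.2, $\ell_n$ attains its maximum on $\mathcal M_1$, and every local maximum has $\Gamma\ne0$. If the graph has no independent set of size greater than $\nu$, there is exactly one local maximum, and its signal axis is $e_0$. Otherwise the signal axis of every local maximum is orthogonal to $e_0$.*

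*Consequently it is NP-hard to find a direction at an angle below $45^\circ$ from the signal axis of some local maximum.*

PROOF. Every $\Sigma\in\mathcal M_1$ can be written as
$$\Sigma^{-1}=\frac m{1-y}(yI-vv'),\qquad b=|v|^2<y<1.$$
Since $|x|=1$, up to a constant
$$\ell_n=m\log(1-y)+(p-1)\log y+\log(y-b)+KG(v),\tag{6.4}$$
where $G(v)=-E\log\{1-(v'x)^2\}$.

Put $\bar s=\max s_i$ and $L=m\log(1-y)+\log(y-b)$. Convexity gives
$$G\le-\bar s\log(1-b)\le-\bar sL/(m+1).$$
As $K\bar s<m+1$, (6.4) tends to $-\infty$ at the boundary of its domain. So the maximum is attained.

The first three terms of (6.4) are strictly concave in $y$. Let $\chi(b)$ be their maximum, and put $\xi=(1-b)/(y-b)$ at the maximizing $y$. The stationarity equation gives $y=(p-1)/(K-\xi)$ and $b=b(\xi)$ as in (6.1). This function increases from $0$ to $1$ on $[K/p,m+1]$. Hence
$$\chi'(b)=-\xi/(1-b),\qquad\chi''(b)\le-K/p.$$
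A local maximum of $\ell_n$ gives a local maximum $v$ of $\Phi=\chi/K+G$. We determine where such a $v$ can lie.

First, $v\ne0$, because $s_0>1/p$. Stationarity along the ray through $v$ gives $\xi\le K\bar s=K/p+O^*(b_0)$. Hence $b=O^*(b_0)$. In this region the series $G=\sum_{l\ge1}E(v'x)^{2l}/l$ and its derivatives can be estimated term by term, since the absolute coefficients of its $l$-th term sum to at most $p^l$.

Write $v=(v_0,h,v_*)$. By Lemma 6.2(i), $G$ is a power series in $v_0^2$, $v_*^2$ and $h$, and it is even in $h$. By Lemma 6.2(ii),
$$\frac{\partial G}{\partial(v_0^2)}-\frac{\partial G}{\partial(v_*^2)}\ge\frac{b_0}{2p}-O^*(\delta b_0+b_0^2)>0.$$
If $v_*\ne0$, transferring part of $v_*^2$ to $v_0^2$ would increase $\Phi$. Therefore $v_*=0$.

Substitute $v_0^2=b-|h|^2$. For $|h|^2\le b=O^*(b_0)$ we obtain
$$\Phi(b,h)=\varphi(b)+\sum_{i=1}^N\mu_i(b)h_i^2+\frac\delta2Q(h)+R(b,h),\tag{6.5}$$
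where
$$\varphi(b)=\frac{\chi(b)}K-E\log(1-bx_0^2),\qquad\mu_i(b)=E\frac{x_i^2(1+bx_0^2)}{(1-bx_0^2)^2}-E\frac{x_0^2}{1-bx_0^2},$$
and $\|\nabla_h^jR\|=O^*(b_0|h|^{4-j})$ for $j=0,1,2$. Indeed, the mixed quadratic terms vanish by Lemma 6.2(i), and the part $\omega$ of $M_{ij}$ contributes only $\omega b^2/2$.

By (6.3), $\varphi'(b_0)=0$ and $\mu_i(b_0)=0$. Further,
$$\varphi''\le-\frac1{2p},\qquad\mu_i'=M_{0i}-M_{00}+O(b)=O^*(b_0),\qquad\partial_b\Phi=\varphi'(b)+O^*(|h|^2).$$

We claim that $|b-b_0|=O^*(|h|^2)$ at a local maximum. If $v_0\ne0$, this follows from $\partial_b\Phi=0$. If $v_0=0$, then $b$ can be increased with $h$ fixed, so $\partial_b\Phi\le0$. This gives $b_0-b\le O^*(|h|^2)$, while $b-b_0\le b=|h|^2$. The claim follows.

Thus $\mu_i(b)=O^*(b_0|h|^2)$. If $h\ne0$, (6.5) yields
$$\frac2{\delta|h|^{4-j}}\nabla_h^j\Phi=(\nabla^jQ)(h/|h|)+O^*(b_0/\delta),\qquad j=1,2.\tag{6.6}$$
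Choose $C_2$ so large that the error is below $p^{-20}$. If both $v_0$ and $h$ were non-zero, the interior conditions $\nabla_h\Phi=0$ and $\nabla_h^2\Phi\le0$ would contradict Lemma 6.1(ii). Only two cases remain:

1. $h=0$ and $b=b_0$.
2. $v_0=0$. Here $h$ can be shortened with $b$ fixed, so $h'\nabla_h\Phi\ge0$. By (6.6), $Q(h/|h|)\ge-p^{-20}$.

If there is no independent set of size greater than $\nu$, Lemma 6.1(i) excludes the second case. The first case determines a single matrix, which must be the global maximizer.

Otherwise take a unit vector $u$ with $Q(u)\ge1/(2p^2)$. Since $\mu_i(b_0)=0$, (6.5) gives
$$\Phi(b_0,\theta u)-\Phi(b_0,0)\ge\theta^4\{\delta/(4p^2)-O^*(b_0)\}>0$$
for small $\theta\ne0$. This excludes the first case.

Finally, a unit vector $z$ at an angle below $45^\circ$ from the axis of a local maximum has $z_0^2>1/2$ in the first situation and $z_0^2<1/2$ in the second. It therefore decides the independent set problem. ∎

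*Remark.* This reduction is deterministic. Unlike Theorem 4.1, it uses a weak signal, of inverse polynomial strength, and a sample that is not in general position. It says nothing about finding a mere stationary point.
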